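# Resampling-free Inference for Time Series without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel tests for the marginal distribution of a time series, for a change in that distribution, and for independence of two series. Ghoshal and Shao (2026) obtained pivotal limits for these problems by splitting the sample. We show that the split can be removed. A full-sample statistic is calibrated by the eigenvalues of a $q\times q$ matrix built from $q$ time blocks, and its p-value is a one-dimensional integral. Under their assumption, this p-value is asymptotically uniform for every fixed $q$. For goodness-of-fit and independence, the local power is within $Cq^{-\gamma}$ of that of the oracle test that knows the long-run covariance operator. This holds for every $\gamma<1/4$, uniformly over operators and alternatives, and the exponent $1/4$ cannot be improved. Under absolute regularity, a trimmed goodness-of-fit test has asymptotically exact level uniformly in the kernel, the dimension, the covariance spectrum and $q=o(n)$. If $q\to\infty$ at any such rate, it needs no stationarity and loses no power relative to the oracle.

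## 1 Introduction

Many nonparametric questions about a time series ask whether a Hilbert space valued sequence has mean zero. The natural statistic is the squared norm of the sample mean. Its null limit depends on every eigenvalue of the long-run covariance operator, so it is usually calibrated by a dependent bootstrap (Leucht and Neumann (2013), Chwialkowski et al. (2014)). That requires repeated resampling and a bandwidth for which the operator is estimated consistently.

Ghoshal and Shao (2026) (GS, hereafter) avoid both requirements by sample splitting and self-normalization (SS-SN), in the line of Kim and Ramdas (2024), Gao et al. (2023) and Zhang and Shao (2025). Their Theorems 3.1 and 3.2 give a pivotal null limit and the local power under a functional central limit theorem (FCLT). Two problems remain. Splitting costs power, and their Remark 1 notes that cross-fitting destroys pivotality. In addition, their theory concerns a fixed kernel, and their Section 5 leaves high-dimensional and nonstationary series open.

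In this article, we address both problems with one procedure. For goodness-of-fit testing, the results are as follows.

1. Under the FCLT of GS alone, a test that uses the whole sample has a pivotal null limit (Theorem 3.1).
2. Its local power is uniformly close to the oracle power, with a sharp exponent in the number of blocks (Theorem 3.2). In contrast, SS-SN needs at least $2$ times the oracle's sample size at high power, and at least $\sqrt2$ times in high dimension (Proposition 2).
3. With trimming, the level and power guarantees extend to arrays in which the kernel, the dimension and the number of blocks vary with $n$. If the number of blocks diverges, stationarity can be dropped and the power loss vanishes (Theorem 3.3).

Our calibration rests on the rotation invariance of Gaussian samples. This is a classical source of exact tests; see Läuter et al. (1998), Langsrud (2005) and, for quadratic forms, Biswas and Kashlak (2026). Treating a few block means as a Gaussian sample follows Ibragimov and Müller (2010), and using a symmetry that holds only in the limit follows Canay et al. (2017). The removal of nearby pairs is taken from Wang and Shao (2020) and Zhang, Chen and Qiu (2025).

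Among related results, Wang and Xu (2022) attain oracle power under arbitrary covariances by random sign changes, and Chatterjee and Ramdas (2025) give a martingale kernel test with neither splitting nor resampling. Both treat independent data. For high-dimensional time series, Zhang, Chen and Qiu (2025), Hu et al. (2025) and, without stationarity, Zhang (2025) work in regimes where the statistic is asymptotically normal. Gao et al. (2023) cover three dimensional regimes by splitting the sample. Our statistic need not have a limiting distribution, and the long-run covariance need not be estimated consistently. The proofs use Lindeberg replacement for quadratic forms, as in Wang and Xu (2022) and Huang et al. (2023), and Hoeffding's (1952) device of independent copies of the randomization.

Section 2 defines the tests, Section 3 states their properties, and Section 4 compares them with SS-SN. Section 5 discusses limitations. All proofs are in the appendices.

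We write $\|\cdot\|$ for a Hilbert space norm, $\|\cdot\|_{HS}$ and $\|\cdot\|_{op}$ for the Hilbert–Schmidt and operator norms, and $\|\cdot\|_r$ for the $L_r$ norm. For vectors and matrices, $a\cdot b$, $|a|$ and $|w|_F$ are the Euclidean inner product, the Euclidean norm and the Frobenius norm. Given any sequence $X_1,\dots,X_n$ and $a\in\mathbb R^n$, we put $X(a)=\sum_ta_tX_t$. The variables $Z_1,Z_2,\dots$ are iid standard normal with distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $c,C$ may change from line to line.

## 2 Methodology

### 2.1 Review of RKHS

Let $Y_1,\dots,Y_n$ take values in a Polish space, with $Y_t\sim P_t$. Let $K$ be a measurable positive semidefinite kernel whose reproducing kernel Hilbert space (RKHS) $H$ is separable. The mean embedding of a law $P$ is $\mu_P=\mathbb E_{Y\sim P}K(Y,\cdot)$, which we assume to exist. The maximum mean discrepancy (MMD) between $P$ and $P_0$ is $\|\mu_P-\mu_{P_0}\|$. For a characteristic kernel it vanishes only if $P=P_0$. We also allow other kernels; the linear kernel gives tests for a vector or functional mean.

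### 2.2 Goodness-of-Fit Testing

Put $X_t=K(Y_t,\cdot)-\mu_{P_0}$. The null hypothesis is $H_0:\mathbb EX_t=0$ for all $t$. The inner products are
$$h_{st}=\langle X_s,X_t\rangle=K(Y_s,Y_t)-\mu_{P_0}(Y_s)-\mu_{P_0}(Y_t)+\|\mu_{P_0}\|^2 .$$

Choose $q\ge2$ and form the blocks $B_j=\{t:\lfloor (j-1)n/q\rfloor<t\le\lfloor jn/q\rfloor\}$, of sizes $n_j$. Let $e_j=n_j^{-1/2}1_{B_j}\in\mathbb R^n$, and set
$$\mathcal E=\operatorname{span}(e_1,\dots,e_q),\qquad d=\dim\mathcal E,\qquad v=n^{-1/2}(1,\dots,1).$$
For an integer $\ell\ge0$, define
$$Q_n(a)=\sum_{|s-t|\ge\ell}a_sa_th_{st},\qquad \hat p_n=\mathbb P_U\{Q_n(U)\ge Q_n(v)\},\tag{1}$$
where $U$ is uniform on the unit sphere of $\mathcal E$ and the data are held fixed. We reject $H_0$ at level $\alpha\in(0,1)$ if $\hat p_n\le\alpha$. When $\ell=0$, $Q_n(v)$ is $n$ times the squared empirical MMD of the whole sample.

No simulation is needed. Let $g_1,\dots,g_d$ be the eigenvalues of the quadratic form $Q_n$ on $\mathcal E$, and let $y_j=g_j-Q_n(v)$. Then $\hat p_n=\mathbb P_Z(\sum_jy_jZ_j^2\ge0)$. Unless all $y_j$ vanish, the formula of Imhof (1961) gives
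$$\hat p_n=\frac12+\frac1\pi\int_0^\infty\frac{\sin\{\frac12\sum_j\arctan(y_jx)\}}{x\prod_j(1+y_j^2x^2)^{1/4}}\,dx .$$
Computing the $y_j$ from the $h_{st}$ takes $O(n^2+q^3)$ operations.

**Remark 1.** If $\dim H=1$, $\ell=0$ and the blocks have equal size, (1) is the two-sided $t$-test on the block means.

### 2.3 Change Point Testing

The null hypothesis is now $H_0:\mu_{P_1}=\dots=\mu_{P_n}$. Take $q\ge3$, and let $\mathcal E$ consist of the vectors in $\operatorname{span}(e_1,\dots,e_q)$ whose entries sum to zero, so that $d=q-1$. Let $v$ be the normalized projection of $(1,2,\dots,n)$ on $\mathcal E$. We use (1) with
$$h_{st}=K(Y_s,Y_t)-\hat x_s-\hat x_t,\qquad \hat x\in\arg\min_{x\in\mathbb R^n}\sum_{|s-t|\ge\ell}\{K(Y_s,Y_t)-x_s-x_t\}^2 .$$
This is a banded version of the U-centering of Székely and Rizzo (2014). In the analysis of this test, $X_t$ denotes $K(Y_t,\cdot)-n^{-1}\sum_s\mu_{P_s}$.

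### 2.4 Testing Independence between Two Time Series

In their equation (12), GS form tensor products $E_1,\dots,E_{n'}$ of the empirically centered features of the two series. The average of the $E_t$ estimates the cross-covariance operators up to a fixed lag. We apply the test of Section 2.2 to $X_t=E_t$, with $\ell=0$ and sample size $n'$.

## 3 Asymptotic Theory

Our benchmark is the full-sample test with known critical value. For $N\sim\mathcal N(0,S)$ in $H$ with $S\neq0$, let $t_\alpha(S)$ be the upper $\alpha$-quantile of $\|N\|^2$. The *oracle power* is
$$\pi_\alpha(\theta,S)=\mathbb P\{\|\theta+N\|^2>t_\alpha(S)\}.$$
We work under either of two assumptions. The first concerns a fixed space.

**Assumption 1.** There are $\theta_n\in H$, equal to zero under $H_0$, such that
$$\Big(n^{-1/2}\sum_{t\le nx}(X_t-n^{-1/2}\theta_n)\Big)_{x\in[0,1]}$$
converges weakly in $D_H[0,1]$ to a Brownian motion $W$, where $W(1)$ has covariance operator $S\ne0$.

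This is the FCLT of Assumptions 1, 2 and 4 in GS. Their limit theory also needs $S\neq0$.

The second assumption lets $K$, $H$, $q$, $\ell$ and the law of the data depend on $n$. Suppose $\mathbb E\|X_t\|^2<\infty$. Write $\mu_t=\mathbb EX_t$, $\varepsilon_t=X_t-\mu_t$ and $\Gamma_{st}=\mathbb E(\varepsilon_s\otimes\varepsilon_t)$. Put
$$\Sigma(a,b)=\sum_{s,t}a_sb_t\Gamma_{st},\qquad S_n=\frac1n\sum_{s,t}\Gamma_{st},\qquad\sigma_n=\|S_n\|_{HS},\qquad\theta_n=\mu(v).$$
Let $(\varepsilon'_t)$ be an independent copy of $(\varepsilon_t)$. Let $\beta_n(k)$ be the maximum over $t$ of the absolute regularity coefficient between $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$, with $\beta_n(0)=1$.

**Assumption 2.** We have $\sigma_n>0$ and $q=o(n)$. The integer $\ell$ is even, $\ell\to\infty$ and $\ell=o(n)$. Moreover:

- (i) $(n/\ell)\,\beta_n(\ell/2)\to0$.
- (ii) $\|\Gamma_{st}\|_{HS}\le\sigma_n\rho(s-t)$, where $\rho$ does not depend on $n$ and $\bar\rho=\sum_{k\in\mathbb Z}\rho(k)<\infty$.
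- (iii) There are $\nu\in(2,3]$ and $1\le\kappa_n=o\{(n/\ell)^{1/2-1/\nu}\}$ such that, for all unit vectors $a,b\in\mathbb R^n$,
$$\|\langle\varepsilon(a),\varepsilon'(b)\rangle\|_\nu\le\kappa_n\sigma_n,\qquad\|\langle\theta_n,\varepsilon(a)\rangle\|_\nu\le\kappa_n\sigma_n^{1/2}\|\theta_n\|.$$

The next proposition derives this assumption from moment and mixing conditions that involve neither the dimension nor the shape of the spectrum.

**Proposition 1.** *Let $r>2$ and $\lambda>r/(r-2)$. Suppose that $\sigma_n>0$, that $\beta_n(k)\le Ck^{-\lambda}$, and that for some $M_n\ge1$ and all $s,t$,*
$$\|\langle\varepsilon_s,\varepsilon_t'\rangle\|_r\le M_n\sigma_n,\qquad\|\langle\theta_n,\varepsilon_t\rangle\|_r\le M_n\sigma_n^{1/2}\|\theta_n\|.$$

1. *If $\nu\in(2,3]$ and $\lambda(1/\nu-1/r)>1/2$, the two inequalities in (iii) hold with $\kappa_n=O(M_n)$.*
2. *If $M_n=O(1)$, Assumption 2 holds with $\ell=2\lceil\sqrt n\rceil$ and any $q=o(n)$.*

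**Remark 2.** For a fixed kernel and a stationary series with nonzero long-run covariance, $M_n=O(1)$ follows from $\mathbb EK(Y_1,Y_1)^{r/2}<\infty$. With $r=2+\delta$, the moment and the polynomial mixing rate are those in Proposition 1 and Remark 5 of GS, with absolute regularity in place of strong mixing.

We call the array *homogeneous* if
$$\max_{j\le q}\|\Sigma(e_j,e_j)-S_n\|_{HS}=o(\sigma_n).$$
Under Assumption 2, this holds whenever $\Gamma_{st}$ depends only on $s-t$. Indeed, the left side is then at most $\sigma_n\sum_k\rho(k)\min(1,|k|/\lfloor n/q\rfloor)$.

### 3.1 Goodness-of-Fit Testing

The first two theorems hold for any $H$-valued array that satisfies Assumption 1.

**Theorem 3.1.** *Let Assumption 1 hold, let $\ell=0$, and fix $q\ge2$. Under $H_0$, $\hat p_n$ converges in distribution to the uniform law on $[0,1]$.*

**Theorem 3.2.** *Let Assumption 1 hold, let $\ell=0$, and fix $q\ge2$.*

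1. *For every $\gamma\in(0,1/4)$ there is a constant $C$, depending only on $\alpha$ and $\gamma$, such that $\theta_n\to\theta$ implies*
$$\limsup_{n\to\infty}|\mathbb P(\hat p_n\le\alpha)-\pi_\alpha(\theta,S)|\le Cq^{-\gamma}.$$
2. *No such constant exists for $\gamma>1/4$.*
3. *If $\|\theta_n\|\to\infty$, then $\mathbb P(\hat p_n\le\alpha)\to1$.*

The main result removes the restriction to a fixed kernel and a stationary series.

**Theorem 3.3.** *Let Assumption 2 hold, with $\mu_1=\dots=\mu_n$. Suppose that either the array is homogeneous or $q\to\infty$.*

1. *Under $H_0$, $\sup_{\alpha\in(0,1)}|\mathbb P(\hat p_n\le\alpha)-\alpha|\to0$.*
2. *For every $\gamma\in(0,1/4)$ there is a constant $C$, depending only on $\alpha$ and $\gamma$, such that*
$$|\mathbb P(\hat p_n\le\alpha)-\pi_\alpha(\theta_n,S_n)|\le Cq^{-\gamma}+o(1),$$
*whatever the size of $\theta_n$. In particular, the difference tends to zero if $q\to\infty$.*
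3. *If $\|\theta_n\|^2/\sigma_n\to\infty$, then $\mathbb P(\hat p_n\le\alpha)\to1$. This part does not need (iii), homogeneity or $q\to\infty$. In it, $\sigma_n$ may be any positive sequence satisfying (ii).*

**Remark 3.** The theorem applies to every array. Its conclusions are therefore uniform over all kernels, sample spaces and stationary laws that satisfy Proposition 1(2) with given constants. They are also uniform over $2\le q\le\bar q_n$, for any $\bar q_n=o(n)$. When $q\to\infty$, the covariances may vary over time without any smoothness.

**Example.** A kernel that changes with $n$ gives optimal detection rates. Let $P_0$ be uniform on $[0,1]$, and let $\phi_1,\phi_2,\dots$ be the nonconstant trigonometric basis functions. Consider densities $f=1+\sum_jf_j\phi_j$ with $\sum_jj^{2s}f_j^2\le1$, where $s>1/2$. Let the series be stationary with $\beta_n(k)\le Ce^{-ck}$. Take any $2\le q=o(n)$ and
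$$K(x,y)=\sum_{j\le J}\phi_j(x)\phi_j(y),\qquad J=\lceil n^{2/(4s+1)}\rceil,\qquad\ell=2\lceil\log^2n\rceil .$$
The level tends to $\alpha$ along null arrays with $\sigma_n\ge c\sqrt J$, for instance when the eigenvalues of $S_n$ are bounded below. The power tends to one whenever $n^{2s/(4s+1)}\|f-1\|_{L_2}\to\infty$. This is the minimax rate for independent observations (Ingster (1993)). The verification is in Appendix B.5.

### 3.2 Change Point Testing

**Theorem 3.4.** *Consider the test of Section 2.3.*

1. *Under $H_0$, $\hat p_n$ converges in distribution to the uniform law in each of two cases: Assumption 1 holds, $\ell=0$ and $q\ge3$ is fixed; or Assumption 2 holds and the array is homogeneous.*
2. *Let Assumption 2 hold with $q\to\infty$. Suppose $\mu_{P_t}$ has a single jump $\delta_n$, after time $\lfloor n\eta_0\rfloor$, where $\eta_0\in(0,1)$. Then*
$$\theta_n=\{\sqrt3\,\eta_0(1-\eta_0)+o(1)\}\sqrt n\,\delta_n ,$$
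*and the power tends to one if $n\|\delta_n\|^2/\sigma_n\to\infty$. For a homogeneous array and any $\delta_n$, we have $\mathbb P(\hat p_n\le\alpha)-\pi_\alpha(\theta_n,S_n)\to0$.*

Here $\eta_0$ is unrestricted. The power theory of GS requires the change to lie between their two training samples.

### 3.3 Testing Independence between Two Time Series

Assumption 4 of GS, with a nonzero covariance operator, is Assumption 1 for $X_t=E_t$. Here $\theta_n$ is $\sqrt{n'}$ times the pair of cross-covariance operators. Theorems 3.1 and 3.2 therefore apply to the test of Section 2.4 as stated.

## 4 Power Comparison

Let $\pi^{SS}_{\alpha,\eta}(\theta,S)$ be the limiting power of the SS-SN goodness-of-fit or independence test with splitting ratio $\eta$, under Assumption 1 with $\theta_n\to\theta$.

**Proposition 2.** *Let $\alpha<1/2$ and $\eta\in(0,1)$.*

1. *Let $\theta=S^{1/2}h$, where $h\ne0$ lies in the closure of the range of $S$. Then*
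$$1-\pi^{SS}_{\alpha,\eta}(c\theta,S)\ge\Phi(-c\|h\|/\sqrt2)\quad\text{for all }c>0,$$
*whereas $1-\pi_\alpha(c\theta,S)\le\Phi\{-(1-o(1))c\|h\|\}$ as $c\to\infty$.*
2. *Along any sequence with $\|S\|_{op}/\|S\|_{HS}\to0$ and $\|\theta\|^2/\|S\|_{HS}\to\tau\in(0,\infty)$,*
$$\limsup\pi^{SS}_{\alpha,\eta}(\theta,S)\le\Phi(\tau/2-z_\alpha),\qquad\pi_\alpha(\theta,S)\to\Phi(\tau/\sqrt2-z_\alpha).$$

Both $c^2$ and $\tau$ are proportional to the sample size, which gives the factors $2$ and $\sqrt2$ in Section 1. The second factor was found for independent data by Kim and Ramdas (2024). In the setting of part 2 with $\alpha=0.05$, an alternative with oracle power $0.90$ gives SS-SN power below $0.67$ for every splitting ratio. By Theorems 3.2 and 3.3, the test (1) recovers this loss as $q$ grows.

## 5 Conclusion

Pivotal, resampling-free kernel inference for time series is possible without splitting the sample, and its power can be brought uniformly close to that of the oracle. The trimmed goodness-of-fit test keeps these properties for varying kernels and dimensions, and for nonstationary series.

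The results have some limits. The oracle is the MMD test with known critical value, which is not uniformly most powerful, and we do not claim to beat SS-SN at every alternative. For change points, the oracle uses a linear contrast rather than a CUSUM statistic. For independence, only fixed kernels are treated. All comparisons are asymptotic, and no simulations are reported.

## References

- Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Math. Centre Tracts 112.
- Biswas, A. and Kashlak, A. B. (2026). Random invariance testing on quadratic form statistics with application to autocorrelation. arXiv:2608.25918.
- Canay, I., Romano, J. and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
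- Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
- Chwialkowski, K., Sejdinovic, D. and Gretton, A. (2014). A wild bootstrap for degenerate kernel tests. arXiv:1408.5404.
- Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré* 23.
- Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv:2303.10808.
- Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
- Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.
- Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.
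- Ibragimov, R. and Müller, U. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.
- Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. *Biometrika* 48.
- Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.
- Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.
- Langsrud, Ø. (2005). Rotation tests. *Statist. Comput.* 15.
- Läuter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. *Ann. Statist.* 26.
- Leucht, A. and Neumann, M. (2013). Dependent wild bootstrap for degenerate U- and V-statistics. *J. Multivariate Anal.* 117.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
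- Székely, G. and Rizzo, M. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.
- Wang, Runmin and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48.
- Wang, Rui and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.
- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. *Ann. Probab.* 6.
- Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* 35.
- Zhang, Yi and Shao, X. (2025). Hypothesis testing for a functional parameter via self-normalization. *J. Amer. Statist. Assoc.*; arXiv:2606.00887.
- Zhang, Yunyi (2025). ANOVA for high-dimensional non-stationary time series. arXiv:2509.09079.

## Appendix A: Background Results and the Gaussian Experiment

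We use the following known facts.

**(A1)** (Berbee (1979).) Let $\mathcal F_t=\sigma(X_s:s\le t)$, which is trivial for $t\le0$. On an enlarged probability space, there is a copy $\varepsilon_t^*$ of $\varepsilon_t$, independent of $\mathcal F_{t-k}$, with $\mathbb P(\varepsilon_t^*\ne\varepsilon_t)\le\beta_n(k)$. By iteration, $b+1$ stretches of the series at mutual distance at least $k$ coincide with independent copies of themselves outside an event of probability at most $b\beta_n(k)$.

**(A2)** (Rio (2009).) Real martingale differences $D_i$ satisfy $\|\sum_iD_i\|_\nu^2\le(\nu-1)\sum_i\|D_i\|_\nu^2$ for $\nu\ge2$.

**(A3)** (Carbery and Wright (2001).) Let $T$ be a polynomial of degree at most two in Gaussian variables, or an $L_2$ limit of such polynomials, with $\operatorname{Var}T>0$. Then $\mathbb P(|T|\le y\sqrt{\operatorname{Var}T})\le C\sqrt y$ for all $y>0$, with an absolute constant.

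**(A4)** (Yamazato (1978).) Self-decomposable laws are unimodal. In particular, a nonzero convergent positive combination of independent $\chi_1^2$ variables has a unimodal density.

**(A5)** Let $N,N'$ be jointly Gaussian and centered, each with covariance $S$, and with cross-covariance $\varrho S$. If $g:H\to[0,1]$ is even, then $\operatorname{Cov}\{g(N),g(N')\}\le\varrho^2$. This follows from Mehler's formula, since $g$ has no Hermite component of order one.

**(A6)** (Diaconis and Freedman (1987).) If $w$ is uniform on the unit sphere of $\mathbb R^k$, the law of $\sqrt k\,w_1$ is within $O(1/k)$ of $\mathcal N(0,1)$ in total variation.

For a symmetric $d\times d$ matrix $G$, define $\Psi(G)=\mathbb P(u^\top Gu\ge G_{11})$, with $u$ uniform on the unit sphere of $\mathbb R^d$. Let $N_1,N_2,\dots$ be iid $\mathcal N(0,S)$ with $S\neq0$. Let $G(\theta,S)$ be the Gram matrix of $(\theta+N_1,N_2,\dots,N_d)$, and put
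$$p_d(\theta,S)=\Psi\{G(\theta,S)\}.$$

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorems 3.1 and 3.2

Let $\theta_n\to\theta$. By Assumption 1, $(X(e_j))_{j\le q}$ converges in distribution to $(N_j+q^{-1/2}\theta)_{j\le q}$. Since $n_j/n\to1/q$, we can choose an orthonormal basis $f_1=v,f_2,\dots,f_d$ of $\mathcal E$ whose coordinates with respect to $(e_j)$ converge. Then $(X(f_i))_{i\le d}$ converges in distribution to $(\theta+N_1,N_2,\dots,N_d)$.

Since $Q_n(a)=\|X(a)\|^2$, we have $\hat p_n=\Psi(G_n)$, where $G_n$ is the Gram matrix of the $X(f_i)$. Lemma C.1 and the continuous mapping theorem give
$$\hat p_n\overset{D}{\to}p_d(\theta,S).\tag{2}$$
Theorem 3.1 now follows from Lemma C.1. Part 1 of Theorem 3.2 follows from (2), the portmanteau theorem and Lemma C.2 with $\epsilon=q^{-2\gamma}$.

For part 3, $G_n/\|\theta_n\|^2$ tends in probability to $\operatorname{diag}(1,0,\dots,0)$. The function $\Psi$ is scale invariant, and it is continuous and zero at this matrix.

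For part 2, take iid normal data in $H=\mathbb R^2$ with $S=\operatorname{diag}(1,0)$ and $\theta=(0,z)$, where $z=z_{\alpha/2}$. Then $t_\alpha(S)=z^2$ and $\pi_\alpha(\theta,S)=1$. Write $N_j=(Z_j,0)$ and $R^2=\sum_{j=2}^qZ_j^2$. By (7) below and the rotation invariance of $w$,
$$p_q(\theta,S)=\mathbb P_{\tau,w}\{(Rw_1)^2+2\tau Z_1Rw_1\ge z^2+Z_1^2\}.$$
Here $w$ is uniform on the unit sphere of $\mathbb R^{q-1}$, and $\mathbb E\tau^2=1/(q-3)$ for $q>3$.

For fixed $A>0$ and large $q$, the event
$$\{Z_1^2\le q^{-1/2},\ R\ge\sqrt{q-1}\,(1+Aq^{-1/2})\}$$
has probability at least $c_Aq^{-1/4}$. On this event, the inequality defining $p_q$ holds whenever $|\tau|\le q^{-1/4}$ and $|Rw_1|\ge z+\{2+1/(2z)\}q^{-1/2}$. Chebyshev's inequality and (A6) give
$$p_q(\theta,S)\ge2\Phi\Big(-\frac{z+Cq^{-1/2}}{1+Aq^{-1/2}}\Big)-Cq^{-1/2},$$
with $C$ independent of $A$. For a large enough $A$, this exceeds $\alpha$ for all large $q$. By (2), $\liminf_n\mathbb P(\hat p_n>\alpha)\ge c_Aq^{-1/4}$. ∎

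### B.2 Proof of Theorems 3.3 and 3.4

For the change point test with $\ell=0$, we still have $Q_n(a)=\|X(a)\|^2$ on $\mathcal E$, because the entries of $a$ sum to zero. The argument of B.1 with $\theta=0$ therefore proves the first case of Theorem 3.4(1). The formula for $\theta_n$ is proved in Lemma C.6.

For the remaining claims, rescale so that $\sigma_n=1$. This changes neither $\hat p_n$ nor the oracle power. By passing to subsequences, we may assume that $\|\theta_n\|$ is bounded or diverges, and that $q$ is constant or diverges.

*Case 1: $\|\theta_n\|\to\infty$.* By (ii), $\operatorname{Var}\langle\mu(a),\varepsilon(a)\rangle\le\bar\rho\|\mu(a)\|^2$ for unit $a$. Lemmas C.3 and C.6(b) then give
$$Q_n(a)=\|\mu(a)\|^2+o_P(\|\theta_n\|^2)$$
along every diffuse sequence $a$, as defined before Lemma C.3. The expansion is thus uniform over unit $a\in\mathcal E$ with $n\sum_ta_t^4\le R$, for each fixed $R$. By Lemma C.6(a), it also holds for $a=U$. Using Lemma C.6(b) again,
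$$Q_n(v)-Q_n(U)=\|\theta_n\|^2\{1-(U\cdot v)^2+o_P(1)\}.$$
By Lemma C.6(a), $\mathbb E\hat p_n=\mathbb P\{Q_n(U)\ge Q_n(v)\}\to0$. Only (i) and (ii) were used, and the scale $\sigma_n$ entered only through (ii). This proves the consistency claims.

When $\|S_n\|_{HS}=1$, we also have $\pi_\alpha(\theta_n,S_n)\to1$. Indeed, $\|\theta_n+N\|^2-\operatorname{tr}S_n$ has mean $\|\theta_n\|^2$ and variance at most $2+4\|\theta_n\|^2$, while $t_\alpha(S_n)-\operatorname{tr}S_n=O(1)$.

*Case 2: $\|\theta_n\|=O(1)$.* Let $N_1,\dots,N_n$ be iid $\mathcal N(0,S_n)$, and put
$$Q_n^*(a)=\|(a\cdot v)\theta_n+N(a)\|^2-\operatorname{tr}S_n.\tag{3}$$
Then $\mathbb P_U\{Q_n^*(U)\ge Q_n^*(v)\}$ has the law of $p_d(\theta_n,S_n)$. For independent copies $U_1,\dots,U_k$ of $U$,
$$\mathbb E\hat p_n^{\,k}=\mathbb P\{Q_n(U_i)\ge Q_n(v)\text{ for all }i\le k\}.$$
The same identity links $p_d(\theta_n,S_n)$ with $Q_n^*$. Thus the $k$th moment involves only $k+1$ quadratic forms, however large $q$ is.

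Fix $k$ and $\delta>0$, and put $a_0=v$. By Lemma C.6, there are $R<\infty$ and $\epsilon_n\to0$ with the following property. For large $n$, with probability at least $1-\delta$, the vectors $a_i=U_i$ satisfy $1-(a_i\cdot v)^2\ge1/R$ for $1\le i\le k$, and
$$n\sum_ta_{it}^4\le R,\qquad\|\mu(a_i)-(a_i\cdot v)\theta_n\|+\|\Sigma(a_i,a_j)-(a_i\cdot a_j)S_n\|_{HS}\le\epsilon_n\tag{4}$$
for $0\le i,j\le k$. Lemma C.5 holds along every deterministic sequence satisfying (4), so it holds uniformly over such vectors.

For these vectors and $i\geq1$, the linear and quadratic parts of $Q_n^*(a_i)-Q_n^*(v)$ are uncorrelated. The quadratic part has variance $4\{1-(a_i\cdot v)^2\}\ge4/R$. By (A3),
$$\mathbb P\{|Q_n^*(a_i)-Q_n^*(v)|\le y\}\le CR^{1/4}\sqrt y .$$
Bound the indicator of $\{x\in\mathbb R^{k+1}:x_i\ge x_0\text{ for all }i\}$ above and below by smooth functions with bounded derivatives that agree unless some $|x_i-x_0|\le y$. Apply Lemma C.5 to both. Letting $n\to\infty$, then $y\to0$, then $\delta\to0$, we obtain
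$$\mathbb E\hat p_n^{\,k}-\mathbb Ep_d(\theta_n,S_n)^k\to0 .$$
By the Weierstrass theorem, for every continuous $\varphi$ on $[0,1]$,
$$\mathbb E\varphi(\hat p_n)-\mathbb E\varphi\{p_d(\theta_n,S_n)\}\to0.\tag{5}$$

Under $H_0$, $p_d(0,S_n)$ is exactly uniform by Lemma C.1. So (5) and Pólya's theorem give the claims about the level. In general, (5) and Lemma C.2 give
$$\limsup_n|\mathbb P(\hat p_n\le\alpha)-\pi_\alpha(\theta_n,S_n)|\le C\sqrt\epsilon$$
for every fixed $\epsilon\le1$ that is eventually at least $d^{-2\gamma}$. If $q$ is constant, take $\epsilon=d^{-2\gamma}$. If $q\to\infty$, let $\epsilon\to0$. ∎

### B.3 Proof of Proposition 1

Take $\sigma_n=1$. Primes denote an independent copy of the whole construction, including the couplings in (A1).

*Part 1.* For $j\ge0$, put $\varepsilon_{t,j}=\mathbb E(\varepsilon_t\mid\mathcal F_{t+1-2^j})$ and $D_{t,j}=\varepsilon_{t,j}-\varepsilon_{t,j+1}$. Then $\varepsilon_t=\sum_jD_{t,j}$, and the sum is finite. As $t$ runs through a residue class modulo $2^j$, the $D_{t,j}$ are martingale differences. For random $y_t\in H$ independent of the series, (A2) and the Cauchy–Schwarz inequality over the classes give
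$$\Big\|\sum_t\langle D_{t,j},y_t\rangle\Big\|_\nu^2\le(\nu-1)2^j\sum_t\|\langle D_{t,j},y_t\rangle\|_\nu^2 .$$
Applying this to each of the two series, we get, for unit $a,b$,
$$\|\langle\varepsilon(a),\varepsilon'(b)\rangle\|_\nu\le(\nu-1)\sum_{i,j\ge0}2^{(i+j)/2}\max_{s,t}\|\langle D_{s,i},D'_{t,j}\rangle\|_\nu .$$

Use (A1) at lags $2^i-1$ and $2^j-1$. Then $\langle\varepsilon_{s,i},\varepsilon'_{t,j}\rangle$ is a conditional expectation of $\langle\varepsilon_s-\varepsilon_s^*,\varepsilon_t'-\varepsilon_t'^*\rangle$. The latter has $L_r$ norm at most $4M_n$ and vanishes unless both couplings fail. With $\chi=\lambda(1/\nu-1/r)>1/2$, Hölder's inequality gives
$$\|\langle D_{s,i},D'_{t,j}\rangle\|_\nu\le CM_n2^{-(i+j)\chi}.$$
The double series is therefore $O(M_n)$. The same argument for one series, with $y_t=a_t\theta_n$, proves the second inequality.

*Part 2.* Since $\lambda(1/2-1/r)>1/2$, part 1 applies with $\nu$ close to $2$. This gives (iii). Condition (i) holds because $\lambda>1$.

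For (ii), let $s\le t$ and take $\varepsilon_t^*$ independent of $\mathcal F_s$. Then $\Gamma_{st}=\mathbb E\{\varepsilon_s\otimes(\varepsilon_t-\varepsilon_t^*)\}$, so
$$\|\Gamma_{st}\|_{HS}^2=\mathbb E\{\langle\varepsilon_s,\varepsilon_s'\rangle\langle\varepsilon_t-\varepsilon_t^*,\varepsilon_t'-\varepsilon_t'^*\rangle\}.\tag{6}$$
By Hölder's inequality, this is at most $4M_n^2\beta_n(t-s)^{2(1-2/r)}$. Since $\lambda(1-2/r)>1$, (ii) follows. ∎

### B.4 Proof of Proposition 2

The SS-SN test projects the last $n-\lfloor n\eta\rfloor$ observations on the mean of the first $\lfloor n\eta\rfloor$, and self-normalizes their sum. In the limit, the direction is $\xi=\eta\theta+W(\eta)$, and $\|S^{1/2}\xi\|>0$ almost surely. Given $\xi$, the projected partial sum process, rescaled to $[0,1]$, is a positive multiple of $B(s)+sy$. Here $B$ is a standard Brownian motion and
$$y=\sqrt{1-\eta}\,\langle\theta,\xi\rangle/\|S^{1/2}\xi\| .$$
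Hence $\pi^{SS}_{\alpha,\eta}=\mathbb E\psi(y)$, where
$$\psi(y)=\mathbb P\Big[B(1)+y>k_\alpha\Big\{\int_0^1(B(s)-sB(1))^2ds\Big\}^{1/2}\Big]$$
and $k_\alpha>0$ is determined by $\psi(0)=\alpha$.

*Part 1.* Delete the drift $c\theta$ from the shorter of $[0,\eta]$ and $[\eta,1]$. The limiting statistic is then symmetric about zero, so the test accepts with probability at least $1/2$. By the Cameron–Martin formula, the original law has density $\exp(bZ-b^2/2)$ with respect to the modified law. Here $Z$ is standard normal under the modified law, and $b^2=\min(\eta,1-\eta)c^2\|h\|^2$. By the Neyman–Pearson lemma, the original acceptance probability is at least $\Phi(-b)\ge\Phi(-c\|h\|/\sqrt2)$.

For the oracle, take $g\in H$ with $\|S^{1/2}g\|=1$. Acceptance implies
$$\langle g,N\rangle\le\|g\|\,t_\alpha(S)^{1/2}-c\langle S^{1/2}g,h\rangle .$$
The left side is standard normal, and $S^{1/2}g$ can be chosen arbitrarily close to $h/\|h\|$.

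*Part 2.* Normalize $\|S\|_{HS}=1$. Then $\|S^{1/2}\theta\|\to0$. Also, $\|S^{1/2}W(\eta)\|^2$ has mean $\eta$ and variance at most $2\|S\|_{op}^2\to0$. Thus $y\to\sqrt{\eta(1-\eta)}\,\tau\le\tau/2$ in probability. The function $\psi$ is continuous, and the Neyman–Pearson lemma gives $\psi(y)\le\Phi(y-z_\alpha)$ for $y\ge0$. This proves the first claim.

By Lyapunov's theorem, $\|N\|^2-\operatorname{tr}S$ converges in distribution to $\mathcal N(0,2)$. Since $\langle\theta,N\rangle\to0$ in probability, the second claim follows. ∎

### B.5 Verification of the Example

The densities are uniformly bounded because $s>1/2$. Hence $|K|\le2J$ and $\sup_y\mathbb EK(y,Y_1)^2\le CJ$. Note that $\mu_{P_0}=0$.

Identity (6) remains true with $X$ in place of $\varepsilon$. Its integrand vanishes off the event $F$ that the unprimed coupling fails. For any unprimed $X$ and primed $X'$ appearing in it, $\mathbb E\{\langle X,X'\rangle^21_F\}\le CJ\,\mathbb P(F)$. By the Cauchy–Schwarz inequality, the covariance at lag $k$ has squared Hilbert–Schmidt norm at most $CJ\beta_n(k)$. So (ii) holds with scale $\sqrt J$. Condition (i) is immediate.

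Under $H_0$, the $L_4$ norm of $K$ at two independent observations is at most $CJ^{3/4}$. Apply Proposition 1(1) with $r=4$, $\nu=3$ and $\lambda>6$. It gives $\kappa_n=O(J^{1/4})$, which is $o\{(n/\ell)^{1/6}\}$ because $s>1/2$. Theorem 3.3(1) applies.

Under the stated alternatives, $\|\theta_n\|^2\ge n(\|f-1\|_{L_2}^2-J^{-2s})$. Thus $\|\theta_n\|^2/\sqrt J\to\infty$, and Theorem 3.3(3) applies. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** *Let $d\ge2$. The function $\Psi$ is continuous at every matrix that is not a multiple of the identity, and $G(\theta,S)$ is almost surely such a matrix. Moreover, $p_d(0,S)$ is uniform on $[0,1]$.*

*Proof.* If $G$ is not a multiple of the identity, then $x^\top(G-yI)x$ is a nonzero homogeneous polynomial for every $y$. So $u^\top Gu$ has no atoms, and continuity follows by dominated convergence. For $G=G(\theta,S)$, the entry $G_{22}$ has a density and is independent of $G_{11}$. Hence $G_{11}\ne G_{22}$ almost surely.

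Let $\theta=0$, and let $O$ be an independent Haar orthogonal matrix with first column $o$. Then $O^\top GO$ has the law of $G$, and
$$\Psi(O^\top GO)=\mathbb P_u(u^\top Gu\ge o^\top Go).$$
Given $G$, this is uniform by the probability integral transform. ∎

**Lemma C.2.** *Let $\alpha\in(0,1)$ and $\gamma\in(0,1/4)$. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that for all $d\ge2$, $\epsilon\in[d^{-2\gamma},1]$, $\theta$ and $S\ne0$,*
$$\pi_\alpha(\theta,S)-C\sqrt\epsilon\le\mathbb P\{p_d(\theta,S)<\alpha-c\epsilon\}\le\mathbb P\{p_d(\theta,S)\le\alpha+c\epsilon\}\le\pi_\alpha(\theta,S)+C\sqrt\epsilon .$$

*Proof.* Normalize $\|S\|_{HS}=1$. By enlarging $C$, we may assume that $d$ exceeds a constant depending on $\gamma$. Write $p=p_d(\theta,S)$, $t=t_\alpha(S)$, $x=\theta+N_1$ and $\bar F(y)=\mathbb P(\|N\|^2\ge y)$, with $N$ independent of everything else.

*Step 1: the slope of $\bar F$.* By (A4), $\|N\|^2$ has a unimodal density $f$, and its variance is $2$. On one side of any point $y$ we have $f\le f(y)$. Put $b=\min\{\bar F(y),1-\bar F(y)\}$. Chebyshev's inequality gives $b\le2Rf(y)+2/R^2$ for every $R>0$. Taking $R=2/\sqrt b$ yields $f(y)\ge b^{3/2}/8$.

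Let $b_0=\min(\alpha,1-\alpha)/2$ and $c_1=b_0^{3/2}/8\le b_0$. Then $f\ge c_1$ wherever $|\bar F-\alpha|\le b_0$. Consequently,
$$\bar F(t+y)\le\alpha-c_1y,\qquad\bar F(t-y)\ge\alpha+c_1y,\qquad0\le y\le1 .$$

*Step 2: concentration of $p$.* Write $u=(u_1,\sqrt{1-u_1^2}\,w)$ and $\tau=u_1/\sqrt{1-u_1^2}$. Then $w$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $\tau$. The variable $\sqrt{d-1}\,\tau$ has Student's distribution with $d-1$ degrees of freedom. Put $N_w=\sum_{j=1}^{d-1}w_jN_{j+1}$. Expanding the square gives
$$p=\mathbb E_wg_x(N_w),\qquad g_x(z)=\mathbb P_\tau\{\|z\|^2+2\tau\langle x,z\rangle\ge\|x\|^2\}.\tag{7}$$
The function $g_x$ is even because $\tau$ is symmetric. For an independent copy $w'$ of $w$, (A5) gives
$$\operatorname{Var}(p\mid x)\le\mathbb E(w\cdot w')^2=1/(d-1).$$

*Step 3: a good event.* Put $s^2=1+\langle S\theta,\theta\rangle$ and $\Delta=\min\{1,|\|x\|^2-t|/s\}$. Since $\operatorname{Var}\|x\|^2\ge s^2$, (A3) gives $\mathbb P(\Delta\le y)\le C\sqrt y$. Summing over dyadic ranges,
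$$\mathbb E[\Delta^{-2}1\{\Delta>\epsilon\}]\le C\epsilon^{-3/2}.$$

Let $\omega(x)=\mathbb P(|2\tau\langle x,N\rangle|>s\epsilon/2\mid x)$. For fixed $k$ and large $d$, we have $\|\tau\|_k\le C_kd^{-1/2}$ and $\|\langle x,N\rangle\|_k\le C_ks$. Markov's inequality and $d^{-1/2}\le\epsilon^{1/(4\gamma)}$ give
$$\mathbb P\{\omega(x)>c_1\epsilon/8\}\le Cd^{-k/2}\epsilon^{-k-1}\le C\sqrt\epsilon ,$$
provided $k\{1/(4\gamma)-1\}\ge3/2$. Thus the event $\mathcal G=\{\Delta>\epsilon,\ \omega(x)\le c_1\epsilon/8\}$ has probability at least $1-C\sqrt\epsilon$.

*Step 4: comparison of the two decisions.* Let $c=c_1/8$. On $\mathcal G\cap\{\|x\|^2>t\}$, Step 1 and $s\ge1$ give
$$\mathbb E(p\mid x)\le\bar F(t+\Delta/2)+\omega(x)\le\alpha-c\epsilon-c_1\Delta/4 .$$
On $\mathcal G\cap\{\|x\|^2\le t\}$, they give
$$\mathbb E(p\mid x)\ge\bar F(t-\Delta/2)-\omega(x)\ge\alpha+c\epsilon+c_1\Delta/4 .$$
By Steps 2 and 3 and Chebyshev's inequality,
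$$\mathbb P(\|x\|^2>t,\ p\ge\alpha-c\epsilon)+\mathbb P(\|x\|^2\le t,\ p\le\alpha+c\epsilon)\le C\sqrt\epsilon+Cd^{-1}\epsilon^{-3/2}.$$
Since $d^{-1}\le\epsilon^2$ and $\pi_\alpha(\theta,S)=\mathbb P(\|x\|^2>t)$, the lemma follows. ∎

In the rest of this appendix, $\sigma_n=1$ and $\Lambda_n^2=\sum_t\|\mu_t\|^2$. We call a deterministic sequence of unit vectors $a\in\mathcal E$ *diffuse* if $n\sum_ta_t^4=O(1)$. For such vectors and every index set $I$,
$$\sum_{t\in I}a_t^2\le C(|I|/n)^{1/2}.\tag{8}$$
A symmetric matrix $w$ is *off-band* if $w_{st}=0$ whenever $|s-t|<\ell$. Put
$$A(w)=\sum_{s,t}w_{st}\langle\varepsilon_s,\varepsilon_t\rangle,\qquad w^a_{st}=a_sa_t1\{|s-t|\ge\ell\}.$$

**Lemma C.3.** *Let Assumption 2 hold, except possibly (iii).*

*(a) Uniformly over off-band $w$ and $y>0$, $\mathbb P\{|A(w)|>y|w|_F\}\le Cy^{-2}+o(1)$.*

*(b) For the tests of Sections 2.2 and 2.3, and diffuse $a$,*
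$$Q_n(a)=A(w^a)+2\langle\mu(a),\varepsilon(a)\rangle+\|\mu(a)\|^2+o_P(1+\Lambda_n^2).$$

*Proof.* (a) Cut $\{1,\dots,n\}$ into consecutive cells of length $\ell/2$; the last may be shorter. For $i\in\{0,1,2\}$, delete the cells whose index is congruent to $i$ modulo $3$. What remains consists of groups of at most two adjacent cells, separated by deleted cells. Every pair $(s,t)$ survives for some $i$, and we assign it to the smallest such $i$. This writes $w=w^{(0)}+w^{(1)}+w^{(2)}$.

If $w^{(i)}_{st}\ne0$, then $s$ and $t$ lie in different groups, since $|s-t|\ge\ell$. By (A1) and (i), we may treat the groups as independent at a cost of $o(1)$ in probability. The contributions of distinct unordered pairs of groups are then uncorrelated. For two groups $I,J$, condition (ii) gives
$$\mathbb E\Big(\sum_{s\in I,t\in J}w^{(i)}_{st}\langle\varepsilon_s,\varepsilon_t\rangle\Big)^2=\sum_{s,s'\in I}\sum_{t,t'\in J}w^{(i)}_{st}w^{(i)}_{s't'}\langle\Gamma_{ss'},\Gamma_{tt'}\rangle_{HS}\le\bar\rho^2\sum_{s\in I,t\in J}w_{st}^2 .$$
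Chebyshev's inequality, applied for each $i$, proves (a).

(b) For symmetric $w$, write $\sum_{s,t}w_{st}\langle X_s,X_t\rangle=A(w)+D(w)$. Then $D(w)=\sum_t\langle y_t,2\varepsilon_t+\mu_t\rangle$ with $y_t=\sum_sw_{st}\mu_s$. Since $\sum_t\|y_t\|^2\le|w|_F^2\Lambda_n^2$, condition (ii) gives
$$\|D(w)\|_2\le C|w|_F(1+\Lambda_n^2).\tag{9}$$
By (8), $|aa^\top-w^a|_F^2\le C(\ell/n)^{1/2}\to0$. Moreover, $D(aa^\top)=2\langle\mu(a),\varepsilon(a)\rangle+\|\mu(a)\|^2$. This proves (b) for goodness-of-fit.

For the change point test, let $\Pi$ be the orthogonal projection onto the matrices of the form $T^x_{st}=(x_s+x_t)1\{|s-t|\ge\ell\}$. The difference $K(Y_s,Y_t)-\langle X_s,X_t\rangle$ has the form $x_s+x_t$. Hence
$$Q_n(a)=\sum_{s,t}(w^a-\Pi w^a)_{st}\langle X_s,X_t\rangle .$$
Summing $(x_s+x_t)^2$ over all pairs and removing the band gives $|T^x|_F^2\ge(2n-8\ell)|x|^2$. Since $\sum_ta_t=0$,
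$$\Big|\sum_{s,t}w^a_{st}T^x_{st}\Big|=2\Big|\sum_sx_sa_s\sum_{|t-s|<\ell}a_t\Big|\le2\sqrt{2\ell}\,|x| .$$
Therefore $|\Pi w^a|_F^2\le8\ell/(2n-8\ell)\to0$. By (a) and (9), the contribution of $\Pi w^a$ is $o_P(1+\Lambda_n^2)$. ∎

Below, $f:\mathbb R^{k+1}\to\mathbb R$ is bounded and has bounded continuous derivatives up to order three.

**Lemma C.4.** *Let $V,V'$ be centered Gaussian elements of $H^{k+1}$ with covariance blocks $C_{ij},C'_{ij}$ of Hilbert–Schmidt norm at most $R$. Let $\|\vartheta_i\|\le R$, and put $T_i(V)=\|V_i+\vartheta_i\|^2-\mathbb E\|V_i\|^2$. Then*
$$|\mathbb Ef\{T(V)\}-\mathbb Ef\{T(V')\}|\le C(f,k,R)\max_{i,j}\|C_{ij}-C_{ij}'\|_{HS}.$$

*Proof.* By finite-dimensional projection and passage to the limit, we may assume $\dim H<\infty$. Take $V,V'$ independent. Put $V^x=\sqrt{1-x}\,V+\sqrt x\,V'$ and $\Delta_{ij}=C'_{ij}-C_{ij}$.

Differentiate $\mathbb Ef\{T(V^x)\}$ in $x$ and use Gaussian integration by parts. The term $\sum_i\operatorname{tr}(\Delta_{ii})\,\mathbb E\partial_if$ cancels with the derivative of the centering. What remains is
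$$\frac d{dx}\mathbb Ef\{T(V^x)\}=2\sum_{i,j}\mathbb E\big[\partial_{ij}f\{T(V^x)\}\,\langle V_i^x+\vartheta_i,\Delta_{ij}(V_j^x+\vartheta_j)\rangle\big].$$
Isserlis' formula gives $\mathbb E\langle V_i^x,\Delta_{ij}V_j^x\rangle^2\le3R^2\|\Delta_{ij}\|_{HS}^2$. The terms containing $\vartheta_i$ or $\vartheta_j$ have $L_2$ norm at most $C(R)\|\Delta_{ij}\|_{HS}$. Integration over $x\in[0,1]$ completes the proof. ∎

**Lemma C.5.** *Let Assumption 2 hold with $\Lambda_n=O(1)$. Let $a_0,\dots,a_k\in\mathcal E$ be deterministic unit vectors satisfying (4), with $k,R$ fixed and $\epsilon_n\to0$. With $Q_n^*$ as in (3),*
$$\mathbb Ef\{Q_n(a_0),\dots,Q_n(a_k)\}-\mathbb Ef\{Q_n^*(a_0),\dots,Q_n^*(a_k)\}\to0 .$$

*Proof.* Put $\vartheta_i=(a_i\cdot v)\theta_n$, so that $\|\vartheta_i\|\le\Lambda_n$. By (iii), we can choose integers $L$ with $L/\ell\to\infty$ and $\kappa_n(L/n)^{1/2-1/\nu}\to0$. In particular, $L=o(n)$.

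*Step 1: independent stretches.* Divide $\{1,\dots,n\}$ into stretches $I_1,I_2,\dots$ of length $L$, separated by gaps of length $\ell$; the final piece may be shorter. Let $\tilde a_i$ be $a_i$ with its entries in the gaps set to zero. The gaps contain at most $n\ell/L$ points, so $|a_i-\tilde a_i|\to0$ by (8).

Put $\zeta_{bi}=\sum_{t\in I_b}a_{it}\varepsilon_t$ and $\omega_{bi}^2=\sum_{t\in I_b}a_{it}^2$. Then $\sum_b\omega_{bi}^2\le1$ and $\sum_b\omega_{bi}^4\le RL/n$. Hölder's inequality gives
$$\sum_b\omega_{bi}^\nu\le(RL/n)^{(\nu-2)/2}.\tag{10}$$

Remove from $w^{a_i}$ the pairs that meet a gap or lie within one stretch. The removed matrix is off-band, and its squared Frobenius norm is at most $2|a_i-\tilde a_i|^2+RL/n\to0$. Lemma C.3, (ii) and (4) therefore give $Q_n(a_i)=F_i(\zeta)+o_P(1)$, where
$$F_i(z)=\sum_{b\ne b'}\langle z_{bi},z_{b'i}\rangle+2\sum_b\langle\vartheta_i,z_{bi}\rangle+\|\vartheta_i\|^2 .$$
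By (A1) and (i), we may take the vectors $\zeta_b=(\zeta_{bi})_{i=0}^k$ to be independent.

*Step 2: Gaussian replacement.* Replace the $\zeta_b$ one at a time by independent centered Gaussian elements $\tilde\zeta_b$ of $H^{k+1}$ with the same covariances. Let $z$ be any of the intermediate arrays. The part of $F_i(z)$ that involves $z_b$ is
$$\Xi_{bi}=2\Big\langle z_{bi},\ \vartheta_i+\sum_{b'\ne b}z_{b'i}\Big\rangle .$$
It is linear in $z_b$. Given the other vectors, the first two moments of $(\Xi_{bi})_i$ are therefore the same for $z_b=\zeta_b$ and $z_b=\tilde\zeta_b$. The second-order Taylor remainder of $f$ is at most $C\sum_i|\Xi_{bi}|^\nu$.

For each fixed $y\in H$,
$$\|\langle y,\tilde\zeta_{bi}\rangle\|_\nu=\|Z_1\|_\nu\|\langle y,\zeta_{bi}\rangle\|_2\le C\|\langle y,\zeta_{bi}\rangle\|_\nu .$$
Use this conditionally, together with (iii). For every intermediate array and $b\neq b'$, we get
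$$\|\langle z_{bi},z_{b'i}\rangle\|_\nu\le C\kappa_n\omega_{bi}\omega_{b'i},\qquad\|\langle z_{bi},\vartheta_i\rangle\|_\nu\le C\kappa_n\omega_{bi}.$$
Given $z_b$, the terms indexed by $b'$ are independent and centered. So (A2) gives $\|\Xi_{bi}\|_\nu\le C\kappa_n\omega_{bi}$. By (10),
$$|\mathbb Ef\{F(\zeta)\}-\mathbb Ef\{F(\tilde\zeta)\}|\le C\kappa_n^\nu(L/n)^{(\nu-2)/2}\to0 .$$

*Step 3: covariances.* Put $V_i=\sum_b\tilde\zeta_{bi}$. Then
$$F_i(\tilde\zeta)=\|V_i+\vartheta_i\|^2-\sum_b\|\tilde\zeta_{bi}\|^2 .$$
By (ii), $\|\Sigma(a,a')\|_{HS}\le\bar\rho|a||a'|$ for all $a,a'$. The last sum therefore has mean $\mathbb E\|V_i\|^2$ and variance at most $2\bar\rho^2\sum_b\omega_{bi}^4\to0$. Thus $F_i(\tilde\zeta)=T_i(V)+o_P(1)$. Moreover,
$$\|\operatorname{Cov}(V_i,V_j)-\Sigma(a_i,a_j)\|_{HS}\le\sum_{|l|>\ell}\rho(l)+\bar\rho(|a_i-\tilde a_i|+|a_j-\tilde a_j|)\to0 .$$
The variables $V_i'=N(a_i)$ have covariance blocks $(a_i\cdot a_j)S_n$. Condition (4) and Lemma C.4 complete the proof. ∎

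**Lemma C.6.** *Consider the setting of Theorem 3.3, or of Theorem 3.4 under Assumption 2. Let $U,U'$ be independent and uniform on the unit sphere of $\mathcal E$.*

*(a) The vector $v$ is diffuse. Both $n\sum_tU_t^4$ and $\{1-(U\cdot v)^2\}^{-1}$ are $O_P(1)$.*

*(b) We have $\Lambda_n=O(\|\theta_n\|)$ and $\|\mu(U)-(U\cdot v)\theta_n\|=o_P(1)\|\theta_n\|$.*

*(c) Suppose the array is homogeneous, or the test is that of Section 2.2 and $q\to\infty$. Then $\|\Sigma(a,b)-(a\cdot b)S_n\|_{HS}=o_P(1)$ for all $a,b\in\{v,U,U'\}$.*

*Proof.* Let $m=\lfloor n/q\rfloor$, which tends to infinity.

(a) For the change point test, the projection of $(1,\dots,n)$ on $\mathcal E$ has entries bounded by $n$ and norm at least $cn^{3/2}$. So $\max_t|v_t|=O(n^{-1/2})$ for both tests.

The projection of a coordinate vector on $\mathcal E$ has squared norm at most $1/m$. Hence $\mathbb EU_t^4\le3/\{m^2d(d+2)\}\le Cn^{-2}$. Finally, $(U\cdot v)^2$ is stochastically smaller than $Z_1^2/(Z_1^2+Z_2^2)$.

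(b) For goodness-of-fit, and under the null hypothesis of no change, $\mu_t=v_t\theta_n$. Both claims are then immediate.

In Theorem 3.4(2), $q\to\infty$. So $v$ is within $o(1)$, in Euclidean norm, of the vector with entries $\sqrt{12/n}\,(t/n-1/2)$. Since $\theta_n=\delta_n\sum_{t>\lfloor n\eta_0\rfloor}v_t$, the stated formula for $\theta_n$ follows. Thus $\Lambda_n\le\sqrt n\|\delta_n\|=O(\|\theta_n\|)$. The second claim follows from $\mathbb E\|\mu(U)\|^2\le\Lambda_n^2/d$ and $\mathbb E(U\cdot v)^2=1/d$.

(c) Put $C_j=\Sigma(e_j,e_j)$, so that $\|C_j\|_{HS}\le\bar\rho$. Let $a=\sum_jx_je_j$ and $b=\sum_jy_je_j$ be unit vectors. For a fixed lag $l$, the sum of $a_s^2$ over those $s$ for which $s$ and $s-l$ lie in different blocks is at most $|l|/m$. Therefore, uniformly in $a$ and $b$,
$$\Big\|\Sigma(a,b)-\sum_jx_jy_jC_j\Big\|_{HS}\le\sum_l\rho(l)\min\{1,(|l|/m)^{1/2}\}\to0.\tag{11}$$
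This proves (c) for a homogeneous array.

In the other case, $\Sigma(v,v)=S_n$. Since $\sum_j|n_j/n-1/q|\le q/n\to0$, (11) gives $\|S_n-q^{-1}\sum_jC_j\|_{HS}\to0$. Write $U=\sum_jZ_je_j/|Z|$ and $U'=\sum_jZ_j'e_j/|Z'|$. Each of
$$\frac1q\sum_j(Z_j^2-1)C_j,\qquad\frac1q\sum_jZ_jZ_j'C_j,\qquad\frac1{\sqrt q}\sum_jZ_j\sqrt{n_j/n}\,C_j$$
has mean squared Hilbert–Schmidt norm $O(1/q)$. Also, $|Z|^2/q$ and $|Z'|^2/q$ tend to one in probability, while $U\cdot U'$ and $U\cdot v$ tend to zero. Combining these facts with (11) proves (c). ∎
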